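# ON QUADRATIC FORMS IN REGRESSION QUANTILES WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

We study the Wald statistic for $k$ linear restrictions on a regression quantile in a linear model with $p$ parameters, independent and identically distributed errors and an arbitrary fixed design of maximal leverage $h$. Ties among minimisers are broken lexicographically. If the error density is positive and has a Lipschitz derivative near the quantile, the total variation distance from the statistic to $\chi^2_k$ is at most a constant multiple of $\{hp+(hp)^{1/2}\}/k^{1/2}$. When $h=O(p/n)$, the chi-squared approximation to the quadratic form in all the slopes is therefore valid if $p^{3/2}/n\to0$. For a density which is only Lipschitz, $p^2/n\to0$ suffices. Welsh (1989) required $p^4(\log n)^2/n\to0$. One-way layouts show that neither of the new conditions can be weakened in general.

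*AMS subject classifications.* 62J05, 62E17, 62F05.

*Key words and phrases.* Chi-squared approximation, large $p$ asymptotics, least absolute deviations, leverage, regression quantiles, Stein's method.

## 1. Introduction

Consider the linear model

$$Y_j=x_j'\theta+e_j,\qquad 1\le j\le n,\tag{1.1}$$

in which the $n\times p$ matrix $X$ with rows $x_j'$ is nonrandom and of rank $p$, and the errors are independent with distribution function $F$. The design and $p$ can change with $n$, but $F$ is fixed. Fix $0<q<1$, put $\psi(x)=q-I(x<0)$ and assume that $F(0)=q$. The $q$th regression quantile $\hat\theta$ [Koenker and Bassett (1978)] is the $M$-estimator which minimises

$$L(t)=\sum_{j=1}^n(Y_j-x_j't)\,\psi(Y_j-x_j't).$$

For $q=1/2$ it is the least absolute deviations estimator. The minimisers form a compact polytope. We always take its lexicographically smallest point, which in the location problem is the usual sample quantile.

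Let $\lambda=F'(0)$ and $d=q(1-q)$, and let $A$ be a $k\times p$ matrix of rank $k$. Tests and confidence ellipsoids for $A\theta$ are based on

$$W=\frac{\lambda^2}{d}\,(\hat\theta-\theta)'A'\{A(X'X)^{-1}A'\}^{-1}A(\hat\theta-\theta).\tag{1.2}$$

We ask how large $p$ can be before $W$ ceases to be approximately $\chi^2_k$. The answer involves the leverages $h_j=x_j'(X'X)^{-1}x_j$ through $h=\max_jh_j$. Since $\sum_jh_j=p$, we have $h\ge p/n$, and we call the design balanced if $h=O(p/n)$.

For smooth $\psi$-functions, the theory begun by Huber (1973) is well developed. Portnoy (1985) obtained the chi-squared approximation for the full quadratic form when $(p\log n)^{3/2}/n\to0$, under regularity conditions on the design. Contrasts and coordinates are treated by Mammen (1989) and Lei, Bickel and El Karoui (2018). Welsh (1989) used the stochastic equicontinuity of an $M$-process to cover discontinuous $\psi$. For regression quantiles and balanced designs, he required $p^3(\log n)^2/n\to0$ for a contrast and, in his Theorem 5.4,

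$$p^4(\log n)^2/n\to0$$

for the quadratic form in the slopes.

Later Bahadur representations for regression quantiles include those of He and Shao (2000), Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) and Pan and Zhou (2021). Jacobson, Ham and Sherwood (2026) apply such a representation to Wald tests with a diverging number of parameters. Several of these results allow heteroscedasticity, but for general designs they need at least $p^3/n\to0$ to make the remainder negligible. He, Pan, Tan and Zhou (2023) reach $p^{8/3}/n\to0$ for contrasts by smoothing the estimator. For Gaussian designs, El Karoui, Bean, Bickel, Lim and Yu (2013) describe the first-order size of the estimation error when $p$ is proportional to $n$. We know of no published chi-squared approximation for (1.2) with a general fixed design which goes beyond $p^3/n\to0$.

We show that if $F$ has a positive density with a Lipschitz derivative near zero, then $W$ is asymptotically $\chi^2_k$ in total variation whenever

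$$hp/k^{1/2}\to0.$$

Nothing else is required of the design. For a balanced design and the quadratic form in the slopes, the condition is

$$p^{3/2}/n\to0,$$

so Portnoy's exponent is attained, without logarithms, by an estimator with a discontinuous $\psi$-function. If the density is only Lipschitz, which Welsh's hypothesis on $F$ implies, then $hp\to0$ suffices; for a balanced design this is $p^2/n\to0$. Both conditions are sharp over the class of all designs. The results are confined to regression quantiles, because the proofs use the fact that $\psi$ takes two values. We make no claim about the other $\psi$-functions in Welsh (1989).

The usual linearisation is poorly suited to this problem. In a one-way layout, each standardised coordinate has a Bahadur remainder of exact order $(p/n)^{1/4}$ [Kiefer (1967)], so the remainder vector has length of order $(p^3/n)^{1/4}$. We evaluate the centered $M$-process at the estimator instead of at the true parameter. After a modification at the zero residuals, every product of distinct summands has mean exactly zero. This gives a representation with a remainder of length $O_p((hp)^{1/2})$. We combine it with Stein's method and the exact density of Koenker and Bassett (1978), which Portnoy (2012) used for fixed $p$ to improve on the accuracy given by the Bahadur representation.

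Section 2 lists the conditions, and Section 3 develops the representation. The chi-squared approximation, with $\lambda$ known or estimated, is proved in Section 4. The examples showing sharpness are in Section 5.

## 2. Conditions

Only the behaviour of $F$ near zero matters. We assume throughout:

**(C.1)** $F(0)=q$ and, in a neighbourhood of zero, $F$ has a Lipschitz continuous derivative $f$ with $\lambda=f(0)>0$.

This follows from the assumption on $F$ in Theorem 5.5 of Welsh (1989), once the quantile is absorbed into the intercept. To go beyond $hp\to0$ we also use:

**(C.2)** In a neighbourhood of zero, $f$ has a Lipschitz continuous derivative.

Theorem 5.1(b) shows that (C.2) cannot simply be dropped. Our main bounds hold for every $n$. For limit statements we use:

**(C.3)** $hp/k^{1/2}\to0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\#$ for cardinality. The total variation and Kolmogorov distances between laws are $d_{TV}$ and $d_K$. The letters $c$ and $C$, and the constants implied by $O(\cdot)$, denote positive numbers which depend only on $F$ and $q$.

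It is convenient to standardise the problem for the proofs in Sections 3 and 4. Replace $x_j$ by $(X'X)^{-1/2}x_j$, $e_j$ by $\lambda d^{-1/2}e_j$ and $t$ by $\lambda d^{-1/2}(X'X)^{1/2}(t-\theta)$. The conditions, the leverages and $W$ are unchanged, and

$$\theta=0,\qquad X'X=I_p,\qquad h_j=|x_j|^2,\qquad \lambda^2=d,\qquad W=|Q\hat\theta|^2,\tag{2.1}$$

where $Q$ is an orthogonal projection of rank $k$. The lexicographic order becomes a total order $\prec$ which is invariant under translations and positive scalings. Put

$$H=XX',\qquad w=\frac{f}{F(1-F)},$$

so that $w(0)=1/\lambda$. Finally, choose $0<\delta_0\le1$ so that on $[-2\delta_0,2\delta_0]$ the assumed smoothness holds, $\lambda/2\le f\le2\lambda$ and $F(1-F)\ge d/2$.

## 3. Conditional independence and asymptotic linearity results

We work with a restricted estimator which will turn out to equal $\hat\theta$ with high probability. For $0<\delta\le\delta_0$, let $\tilde\theta$ be the $\prec$-smallest minimiser of $L$ over the compact polytope

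$$D=\{t:\max_j|x_j't|\le\delta\}.$$

The value of $\delta$ is chosen in Theorem 3.1, and the constants in the lemmas before it do not depend on $\delta$. Write

$$m_j=x_j'\tilde\theta,\qquad s_j=\operatorname{sgn}(e_j-m_j),\qquad B=\{j:s_j=0\},\qquad I_j=I(j\in B).$$

Let $X_B$ consist of the rows of $X$ indexed by $B$, and let $\mathcal G$ be the $\sigma$-field generated by $\tilde\theta$ and $s=(s_1,\dots,s_n)$.

Formula (3.1) below is the density of Koenker and Bassett (1978) before summation over the signs. We give a proof which allows for ties and for the restriction to $D$.

**LEMMA 3.1.** *Almost surely $\#B\le p$. Given $\mathcal G$, the errors are independent, $e_j=m_j$ for $j\in B$, and for $j\notin B$ the law of $e_j$ is $F$ conditioned on $\operatorname{sgn}(e_j-m_j)=s_j$.*

*If $\tilde\theta$ is interior to $D$, then $\tilde\theta=\hat\theta$. For each $\sigma\in\{-1,0,1\}^n$ there is a number $a_\sigma\ge0$ such that, on the interior of $D$,*

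$$P(s=\sigma,\ \tilde\theta\in dt)=a_\sigma\prod_{\sigma_j=0}f(x_j't)\prod_{\sigma_j=1}\{1-F(x_j't)\}\prod_{\sigma_j=-1}F(x_j't)\,dt.\tag{3.1}$$

**PROOF.** Let $L'(t;v)$ be the one-sided directional derivative of the convex, piecewise linear function $L$. A point $t\in D$ equals $\tilde\theta$ if and only if every direction $v\ne0$ which is feasible for $D$ at $t$ satisfies

$$L'(t;v)>0,\qquad\text{or}\qquad L'(t;v)=0\ \text{ and }\ 0\prec v.\tag{3.2}$$

At an interior point all directions are feasible, and the same criterion characterises $\hat\theta$.

The derivative depends on $t$ and the data only through the sign vector $\sigma$ of $e-Xt$. The feasible directions depend only on the relatively open face $\Phi$ of $D$ which contains $t$. The criterion is therefore a nonrandom property of the pair $(\Phi,\sigma)$. If the pair does not have this property, the event $\{\tilde\theta\in\Phi,\ s=\sigma\}$ is empty.

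Fix a pair which has it, and let $B$ be the zero set of $\sigma$. The map $t\mapsto X_Bt$ is injective on $\Phi$. Otherwise some $v\ne0$ parallel to $\Phi$ has $X_Bv=0$; then $v$ and $-v$ are feasible and have opposite derivatives, so they cannot both satisfy (3.2). Denoting the inverse map by $t(\cdot)$, we obtain

$$\{\tilde\theta\in\Phi,\ s=\sigma\}=\{e_B\in X_B\Phi\}\cap\bigcap_{j\notin B}\{\operatorname{sgn}(e_j-x_j't(e_B))=\sigma_j\}.$$

On this event, $\tilde\theta$ and $e_B$ determine each other. Given $e_B$, the event restricts each remaining error separately, which proves the statement about the conditional law.

If $\#B>p$, then $X_B\Phi$ is a Lebesgue null subset of $[-\delta,\delta]^B$ and the event has probability zero. If $\Phi$ is the interior of $D$, injectivity forces $\#B\ge p$. When $\#B=p$, the substitution $e_B=X_Bt$ gives (3.1) with $a_\sigma=|\det X_B|$. □

Define

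$$\Psi_j=\begin{cases}F(m_j)-I(s_j=-1),&j\notin B,\\ 2F(m_j)-1,&j\in B,\end{cases}\qquad T=X'\Psi,\qquad R=\tilde\theta-T/\lambda.$$

For $j\notin B$, $\Psi_j$ is $\psi(e_j-x)-E\psi(e_j-x)$ evaluated at $x=m_j$. Thus, apart from the zero residuals and a normalising factor, $T$ is the $M$-process of Welsh (1989) evaluated at the estimator. For a nonrandom Lipschitz function $\omega$ on $[-\delta,\delta]$, define more generally

$$\Psi_j(\omega)=\omega(m_j)\Psi_j-I_j\,\omega'(m_j)/w(m_j).\tag{3.3}$$

The derivative is needed only when $m_j=e_j$, and it then exists almost surely.

**LEMMA 3.2.** *For each such $\omega$ there is a bounded function $\zeta_\omega$ with $E\zeta_\omega(e_1)=0$ such that, for every $J\subset\{1,\dots,n\}$,*

$$\prod_{j\in J}\Psi_j(\omega)=E\Big\{\prod_{j\in J}\zeta_\omega(e_j)\,\Big|\,\mathcal G\Big\}.$$

*In particular, these products have mean zero for nonempty $J$. For $\omega\equiv1$, we have $|\zeta_1|\le1$.*

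**PROOF.** Put $K=\omega F(1-F)$. Let $\zeta_\omega=-K'/f$ on $[-\delta,\delta]$. Let it equal $K(\delta)/\{1-F(\delta)\}$ to the right of this interval and $-K(-\delta)/F(-\delta)$ to the left. For $|x|\le\delta$,

$$E\zeta_\omega(e_1)I(e_1>x)=K(x),\qquad E\zeta_\omega(e_1)I(e_1<x)=-K(x).$$

Hence $E\zeta_\omega(e_1)=0$, and the conditional means given $e_1>x$ and $e_1<x$ are $\omega(x)F(x)$ and $\omega(x)\{F(x)-1\}$. Also $-K'/f=\omega(2F-1)-\omega'/w$. By Lemma 3.1, $E\{\zeta_\omega(e_j)\mid\mathcal G\}=\Psi_j(\omega)$, and the product formula follows from conditional independence. The bound on $\zeta_1$ is immediate from its definition. □

The inequalities of Jensen and Hoeffding now give

$$E\exp(a'\Psi)\le\exp(|a|^2/2),\qquad a\in\mathbb R^n.\tag{3.4}$$

The main task in bounding $R$ is to control the observations with zero residuals. We first count those which fall in a fixed set. Write $h(J)=\sum_{j\in J}h_j$.

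**LEMMA 3.3.** *There are constants $c_0,C_0>0$ such that, for every nonrandom $J\subset\{1,\dots,n\}$, the variable*

$$\Gamma(J)=c_0\,\#(B\cap J)-C_0\{1+|R|^2+h(J)\}$$

*satisfies $Ee^{\Gamma(J)}\le1$.*

**PROOF.** Taking $\omega(x)=-x$ in (3.3) gives the bounded variables $V_j=I_j/w(m_j)-m_j\Psi_j$. Choose a constant $0<\tau\le1/2$ such that $\tau|V_j|\le1/2$ and $4\tau\le\min_{|x|\le\delta_0}w(x)$. By Lemma 3.2, the positive variable $\Pi=\prod_{j\in J}(1+\tau V_j)$ has mean one. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and

$$\tau^2V_j^2\le\frac{\tau I_j}{2w(m_j)}+\tau m_j^2.$$

It follows that

$$c\,\#(B\cap J)\le\log\Pi+\tau\sum_{j\in J}(m_j\Psi_j+m_j^2).\tag{3.5}$$

Let $P_J$ be the coordinate projection onto $J$. Since $m=\lambda^{-1}H\Psi+XR$,

$$\sum_{j\in J}(m_j\Psi_j+m_j^2)\le\Psi'M\Psi+3|R|^2,\qquad M=\lambda^{-1}HP_J+P_JHP_J+2\lambda^{-2}HP_JH.$$

The diagonal entries of $M$ are nonnegative and their sum is at most $Ch(J)$. Let $M_0$ be $M$ with its diagonal replaced by zero. Then $\|M_0\|\le C$, and $\|M_0\|_F^2\le Ch(J)$ because $\|HP_J\|_F^2=h(J)$. As $|\Psi_j|\le1$, (3.5) yields

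$$c\,\#(B\cap J)-3|R|^2-Ch(J)\le\log\Pi+\tau\{\Psi'M_0\Psi-h(J)\}.\tag{3.6}$$

By Lemma 3.2, $\Psi'M_0\Psi=E(\zeta'M_0\zeta\mid\mathcal G)$, where the components $\zeta_1(e_j)$ of $\zeta$ are independent, centered and bounded by one. For such a vector and a matrix with zero diagonal, the Hanson–Wright inequality [Rudelson and Vershynin (2013), Theorem 1.1] states that

$$P(|\zeta'M_0\zeta|>y)\le2\exp\{-c\min(y^2/\|M_0\|_F^2,\ y/\|M_0\|)\},\qquad y>0.$$

Thus $P\{\zeta'M_0\zeta>h(J)+y\}\le2e^{-cy}$. By Jensen's inequality, there is a constant $0<\varepsilon\le1$ with

$$E\exp[\varepsilon\tau\{\Psi'M_0\Psi-h(J)\}]\le C.$$

Multiply (3.6) by $\varepsilon/2$, exponentiate and apply the Cauchy–Schwarz inequality, using $E\Pi^\varepsilon\le1$. The resulting constant is absorbed by enlarging $C_0$. □

Next we pass from fixed sets to a bound which is uniform over directions. Let

$$\kappa=\sup_{|v|=1}\sum_{j\in B}|x_j'v|.$$

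We use a Gaussian change of measure of the kind familiar from PAC-Bayesian arguments; see, for example, Audibert and Catoni (2011).

**LEMMA 3.4.** *There is a random variable $\Lambda\ge0$ with $E\Lambda^2\le Chp$ such that*

$$\kappa\le\Lambda+C\|X_B\|\,|R|.$$

**PROOF.** Put $y_0=(h/p)^{1/2}$. For $y\ge y_0$, let $\rho=h^{1/2}(y/y_0)^{1/3}$ and

$$J_y(z)=\{j:|x_j'z|\ge\rho\},\qquad \Xi_y=E_z\exp\Gamma(J_y(z)).$$

Here $E_z$ integrates over a standard normal vector $z\in\mathbb R^p$ with the data held fixed. Lemma 3.3 gives $E\Xi_y\le1$, so $P(\log\Xi_y>x)\le e^{-x}$ and $E(\log_+\Xi_y)^2\le2$.

For every realisation of the data and every $a\in\mathbb R^p$, a change of variables and Jensen's inequality give

$$\log\Xi_y=\log E_z\exp\{\Gamma(J_y(z+a))-a'z-|a|^2/2\}\ge E_z\Gamma(J_y(z+a))-|a|^2/2.\tag{3.7}$$

Given a unit vector $v$, take $a=\rho v/y$ and put $N_v(y)=\#\{j\in B:|x_j'v|\ge y\}$. If $|x_j'v|\ge y$, then by symmetry $j\in J_y(z+a)$ with probability at least $1/2$. Therefore

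$$E_z\#\{B\cap J_y(z+a)\}\ge N_v(y)/2.$$

On the other hand, $j\in J_y(z+a)$ requires $|x_j'v|\ge y/2$ or $|x_j'z|\ge\rho/2$. By Markov's inequality, its probability is at most $4(x_j'v)^2/y^2+48h^2/\rho^4$. Therefore

$$E_zh(J_y(z+a))\le4h/y^2+48ph^2/\rho^4.$$

Our choice of $\rho$ gives $h/y^2\le|a|^2=ph^2/\rho^4=p(y_0/y)^{4/3}$. Substituting in (3.7), we obtain, simultaneously for all unit vectors $v$ and all $y\ge y_0$,

$$N_v(y)\le C\{p(y_0/y)^{4/3}+1+\log_+\Xi_y\}+C|R|^2.$$

We also have $N_v(y)\le p$ and $N_v(y)\le\|X_B\|^2/y^2$, and $N_v(y)=0$ for $y>h^{1/2}$. Hence

$$\begin{aligned}\sum_{j\in B}|x_j'v|=\int_0^{h^{1/2}}N_v(y)\,dy
&\le py_0+C\int_{y_0}^{h^{1/2}}\{p(y_0/y)^{4/3}+1+\log_+\Xi_y\}\,dy\\
&\quad+\int_0^\infty\min\{C|R|^2,\ \|X_B\|^2/y^2\}\,dy.\end{aligned}$$

The last integral is at most $C\|X_B\||R|$. Let $\Lambda$ be the sum of the first two terms, which does not depend on $v$. By Minkowski's inequality, $(E\Lambda^2)^{1/2}\le C(py_0+h^{1/2})\le C(hp)^{1/2}$. □

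These lemmas lead to the following linearity result.

**THEOREM 3.1.** *Under* (C.1)*, there is a $\delta\in(0,\delta_0]$, depending only on $F$ and $q$, such that whenever $h^2p\le1$,*

$$E|\tilde\theta-T/\lambda|^2\le Chp,\qquad E|\tilde\theta|^2\le Cp,\qquad P\Big(\max_j|m_j|>\delta/2\Big)\le Ch^2p.$$

**PROOF.** The subgradient condition for a minimum over $D$ provides $\xi_j\in[q-1,q]$, equal to $\psi(e_j-m_j)$ for $j\notin B$, such that $(\tilde\theta-t)'X'\xi\ge0$ for all $t\in D$. Put $\eta_j=\Psi_j-\xi_j-F(m_j)+q$. Then $\eta_j=0$ for $j\notin B$, while $\eta_j=F(m_j)-(\xi_j+1-q)\in[-1,1]$ for $j\in B$. Thus

$$(\tilde\theta-t)'\Big[T-\sum_{j=1}^nx_j\{F(m_j)-q\}-\sum_{j\in B}\eta_jx_j\Big]\ge0,\qquad t\in D.\tag{3.8}$$

First take $t=0$. Since $m_j\{F(m_j)-q\}\ge\lambda m_j^2/2$ and $|X'\eta|\le p^{1/2}$, we get $|\tilde\theta|\le2(|T|+p^{1/2})/\lambda$. By (3.4), $E|T|^4\le Cp^2$, so

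$$E|\tilde\theta|^4+E|R|^4\le Cp^2.\tag{3.9}$$

This proves the second assertion.

Now put $m_j^*=x_j'T/\lambda$ and

$$\mathcal E=\Big\{\max_j|m_j^*|\le\delta/4,\ \ \|X_B\|^2\le32\lambda\delta\Big\}.$$

On $\mathcal E$ we may take $t=T/\lambda$ in (3.8). Since $|F(x)-q-\lambda x|\le Cx^2$ for $|x|\le\delta_0$, this gives

$$\lambda|R|\le\kappa+C\Big(\sum_jm_j^4\Big)^{1/2}.$$

On $\mathcal E$ we also have $|x_j'R|\le2\delta$, so $m_j^2\le2m_j^{*2}+4\delta|x_j'R|$. Lemma 3.4 now yields

$$\lambda|R|\le\Lambda+C\Big(\sum_jm_j^{*4}\Big)^{1/2}+C_1\delta^{1/2}|R|,$$

where $C_1$ does not depend on $\delta$. Fix $\delta$ so that $C_1\delta^{1/2}\le\lambda/2$. By (3.4), $Em_j^{*4}\le Ch_j^2$, and hence $E|R|^2I(\mathcal E)\le Chp$.

It remains to bound $P(\mathcal E^c)$. By (3.4) and $h^2p\le1$,

$$P\Big(\max_j|m_j^*|>\delta/4\Big)\le\sum_{h_j>0}2e^{-c/h_j}\le C\sum_jh_j^5\le Ch^2.$$

Next, $|e_j|\le\delta$ for $j\in B$, so $\|X_B\|^2\le\|\sum_jI(|e_j|\le\delta)x_jx_j'\|$. The summands are independent, nonnegative definite and of norm at most $h$. Their sum has mean $\mu$ times the identity, where $\lambda\delta\le\mu\le4\lambda\delta$. The matrix Chernoff inequality [Tropp (2012), Theorem 1.1] bounds the probability that such a sum has norm at least $8\mu$ by $p(e^7/8^8)^{\mu/h}$. This is at most $h^{-2}e^{-c/h}\le Ch^2$.

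Thus $P(\mathcal E^c)\le Ch^2$. By (3.9) and the Cauchy–Schwarz inequality, $E|R|^2I(\mathcal E^c)\le Chp$, which proves the first assertion. The third follows from $|m_j|\le|m_j^*|+h^{1/2}|R|$ and Markov's inequality. □

We keep this value of $\delta$ from now on. Since $m=\lambda^{-1}H\Psi+XR$, Theorem 3.1 and (3.4) imply that, when $h^2p\le1$,

$$E(a'm)^2\le C|a|^2(1+hp),\qquad a\in\mathbb R^n.\tag{3.10}$$

## 4. Quadratic forms

Under (C.3), $|R|^2$ is negligible compared with the standard deviation of $\chi^2_k$. However, $|R|$ need not tend to zero, so the cross term in the quadratic form cannot be handled by the Cauchy–Schwarz inequality. We deal with it by integrating by parts twice in (3.1). The Stein equation used below is the standard one for the chi-squared law; see Gaunt, Pickett and Reinert (2017).

**THEOREM 4.1.** *Let $X$ be any nonrandom design of rank $p$, let $A$ be any nonrandom $k\times p$ matrix of rank $k$, and let $W$ be given by* (1.2) *with $\hat\theta$ the lexicographically smallest minimiser of $L$.*

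(a) *Under* (C.1)*,*

$$d_{TV}(W,\chi^2_k)\le C(hp)^{1/2}.$$

(b) *Under* (C.1) *and* (C.2)*,*

$$d_{TV}(W,\chi^2_k)\le C\,\frac{hp+(hp)^{1/2}}{k^{1/2}}.$$

*The constants depend only on $F$ and $q$. The bound in* (b) *tends to zero under* (C.3)*.*

**PROOF.** We may assume that $hp\le1$ in (a) and $hp\le k^{1/2}$ in (b). In both cases $h^2p\le1$, so Theorem 3.1 applies. Since $k\le p$, in both cases $h^{1/2}+h^2p$ is at most a constant multiple of the asserted bound.

*The Stein equation.* It is enough to bound $|E\phi(W)-\bar\phi|$ uniformly over continuous $\phi\colon[0,\infty)\to[0,1]$, where $\bar\phi=E\phi(\chi^2_k)$. Let $\pi_k$ be the $\chi^2_k$ density and put

$$g(x)=\frac1{2x\pi_k(x)}\int_0^x(\phi-\bar\phi)\pi_k=-\frac1{2x\pi_k(x)}\int_x^\infty(\phi-\bar\phi)\pi_k,\qquad x>0.$$

The identity $2x\pi_k(x)=\int_0^x(k-y)\pi_k(y)\,dy=\int_x^\infty(y-k)\pi_k(y)\,dy$ shows that

$$2xg'(x)+(k-x)g(x)=\phi(x)-\bar\phi\tag{4.1}$$

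and that $|(x-k)g(x)|\le1$. By Stirling's formula, $2x\pi_k(x)\ge ck^{1/2}$ when $|x-k|\le k^{1/2}/2$. It follows that

$$|g(x)|\le\min\{Ck^{-1/2},|x-k|^{-1}\},\qquad x^{1/2}|g(x)|\le C,\qquad |xg'(x)|\le1.\tag{4.2}$$

*The conditional score.* Put $v_1=wF$, $v_{-1}=w(F-1)$ and $v_0=-f'/f$. When $a_\sigma>0$, the logarithm of the density (3.1) has gradient $-t-\Delta_\sigma(t)$, where

$$\Delta_\sigma(t)=\sum_jx_jv_{\sigma_j}(x_j't)-t.$$

Since $-f'/f=w(2F-1)-w'/w$, we have $v_{s_j}(m_j)=\Psi_j(w)$ for every $j$. As $w(0)=1/\lambda$, the vector $\Delta=\Delta_s(\tilde\theta)$ satisfies

$$\Delta=\sum_jx_j\Psi_j(w-w(0))-R.$$

The variables $\Psi_j(w-w(0))$ are orthogonal by Lemma 3.2, and are bounded in absolute value by $C(|m_j|+I_j)$. Theorem 3.1 therefore gives

$$E|\Delta|^2\le ChE(|\tilde\theta|^2+\#B)+2E|R|^2\le Chp.\tag{4.3}$$

*The first integration by parts.* Let $\alpha(t)$ be the function of $\max_j|x_j't|$ which equals one on $[0,\delta/2]$, vanishes on $[3\delta/4,\infty)$ and is linear in between. Then $|\nabla\alpha|\le Ch^{1/2}$. For Lipschitz vector fields $U_\sigma$ on $D$, integration by parts in (3.1) and summation over $\sigma$ give

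$$E\big[\alpha\{\operatorname{div}U-U'\tilde\theta-U'\Delta\}+U'\nabla\alpha\big]=0,\tag{4.4}$$

with all functions evaluated at $\sigma=s$ and $t=\tilde\theta$. When $\tilde\theta$ is in the support of $\alpha$, we have $\tilde\theta=\hat\theta$ and $W=|Q\tilde\theta|^2$.

The field $U(t)=g(|Qt|^2)Qt$, defined as zero when $Qt=0$, is Lipschitz by (4.2). By (4.1) and (4.4),

$$E\alpha\{\phi(W)-\bar\phi\}=E\alpha g(W)\tilde\theta'Q\Delta-Eg(W)\tilde\theta'Q\nabla\alpha.$$

The last term is $O(h^{1/2})$ by (4.2), and $P(\alpha\ne1)\le Ch^2p$ by Theorem 3.1. Thus

$$|E\phi(W)-\bar\phi|\le|E\alpha g(W)\tilde\theta'Q\Delta|+C(h^{1/2}+h^2p).\tag{4.5}$$

By (4.2), the first term on the right is at most $CE|\Delta|$, so (4.3) proves (a).

*The second integration by parts.* Now assume (C.2). Write $g=g_1+g_2$, where $g_1$ is $g$ multiplied by the function which vanishes on $[0,k/4]$, equals one on $[k/2,\infty)$ and is linear in between. Since $|g|\le2/k$ on $(0,k/2]$, (4.2) gives

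$$|g_1(x)|+x^{1/2}|g_1'(x)|+x^{1/2}|g_2(x)|\le Ck^{-1/2}$$

for almost every $x$. The contribution of $g_2$ to (4.5) is therefore at most $Ck^{-1/2}E|\Delta|$.

Under (C.2), the fields $U_\sigma(t)=g_1(|Qt|^2)Q\Delta_\sigma(t)$ are Lipschitz, and (4.4) gives

$$\begin{aligned}E\alpha g_1(W)\tilde\theta'Q\Delta
&=E\alpha\big[g_1(W)\{\operatorname{div}(Q\Delta)-|Q\Delta|^2\}+2g_1'(W)\tilde\theta'Q\Delta\big]\\
&\quad+Eg_1(W)\Delta'Q\nabla\alpha.\end{aligned}$$

Consequently,

$$|E\alpha g(W)\tilde\theta'Q\Delta|\le Ck^{-1/2}\big\{E\alpha|\operatorname{div}(Q\Delta)|+E|\Delta|^2+E|\Delta|\big\}.\tag{4.6}$$

To bound the divergence, put $b_j=x_j'Qx_j$. Then $0\le b_j\le h$, $\sum_jb_j=k$, $|b|^2\le hp$ and

$$\operatorname{div}(Q\Delta)=\sum_jb_j\{v_{s_j}'(m_j)-1\}.$$

For $j\notin B$, we have $v_{s_j}'(m_j)=w'(m_j)\Psi_j+(wf)(m_j)$. For $j\in B$, both $v_0'(m_j)$ and $\Psi_j(w')$ are bounded. Moreover, $(wf)(0)=1$ and $wf$ has a Lipschitz derivative. Hence, for all $j$,

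$$v_{s_j}'(m_j)-1=\Psi_j(w')+(wf)'(0)\,m_j+O(m_j^2+I_j).$$

We apply Lemma 3.2 with the Lipschitz function $w'$ to the first term, (3.10) to the second and Theorem 3.1 to the third. This gives

$$E\alpha|\operatorname{div}(Q\Delta)|\le C\{|b|+|b|(1+hp)^{1/2}+hp\}\le C\{(hp)^{1/2}+hp\}.$$

Part (b) follows from (4.3), (4.5) and (4.6). Finally, $(hp/k)^{1/2}\le(hp/k^{1/2})^{1/2}$, so the bound tends to zero under (C.3). □

Taking $k=p-1$ gives the conclusion of Theorem 5.4 of Welsh (1989) for regression quantiles.

**COROLLARY 4.1.** *Let the model contain an intercept, let $\theta_2$ be the vector of slopes and let $X_2$ be the matrix of the corresponding centered regressors. Assume* (C.1)*, $h=O(p/n)$ and $p\to\infty$. If $p^2/n\to0$, or if* (C.2) *holds and $p^{3/2}/n\to0$, then*

$$\frac{\lambda^2d^{-1}|X_2(\hat\theta_2-\theta_2)|^2-(p-1)}{\{2(p-1)\}^{1/2}}\to_{\mathscr D}N(0,1).$$

To use $W$ in practice we must estimate $\lambda$ with an error of $o_p(k^{-1/2})$. A kernel estimator of the type considered by Powell (1991) achieves this once the zero residuals are discarded. Let $\ell$ be a fixed positive multiple of $n^{-1/5}$ and put

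$$\hat\lambda=(2n\ell)^{-1}\#\{j:0<|Y_j-x_j'\hat\theta|\le\ell\},\qquad \hat W=(\hat\lambda/\lambda)^2W.$$

**THEOREM 4.2.** *Under* (C.1)–(C.3)*, $\hat\lambda-\lambda=O_p(n^{-2/5}+h)$ and $d_K(\hat W,\chi^2_k)\to0$.*

**PROOF.** The standardisation (2.1) multiplies $\ell$ by a constant and preserves $\hat\lambda/\lambda$. Since $h^2p\le(hp)^2/k\to0$, Theorem 3.1 allows us to replace $\hat\theta$ by $\tilde\theta$. Take $n$ so large that $\ell\le\delta_0$, and put

$$F_+(x)=F(x+\ell)-F(x),\qquad F_-(x)=F(x)-F(x-\ell),\qquad \omega=\frac{F_+}{1-F}-\frac{F_-}{F}.$$

Then $|\omega|+|\omega'|\le C\ell$ on $[-\delta,\delta]$.

Given $\mathcal G$, the events $\{0<|e_j-m_j|\le\ell\}$ are independent. Their probabilities $\nu_j$ equal $F_+(m_j)/\{1-F(m_j)\}$, $F_-(m_j)/F(m_j)$ or zero, according as $s_j$ is $1$, $-1$ or $0$. Since $\nu_j\le C\ell$, we have $2n\ell\hat\lambda=\sum_j\nu_j+O_p((n\ell)^{1/2})$. Checking the three cases shows that

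$$\begin{aligned}\nu_j&=F_+(m_j)+F_-(m_j)+\Psi_j(\omega)+O(\ell I_j)\\
&=2\ell\{\lambda+f'(0)m_j+O(\ell^2+m_j^2+I_j)\}+\Psi_j(\omega).\end{aligned}$$

By Lemma 3.2, $\sum_j\Psi_j(\omega)=O_p(\ell n^{1/2})$. By (3.10) and $p/n\le h$, $n^{-1}\sum_jm_j=O_p(n^{-1/2}+h)$. By Theorem 3.1, $n^{-1}\sum_j(m_j^2+I_j)=O_p(h)$. Thus

$$\hat\lambda-\lambda=O_p\{\ell^2+(n\ell)^{-1/2}+h\}=O_p(n^{-2/5}+h).$$

Both $k^{1/2}h$ and $k^{3/2}/n$ are at most $hp/k^{1/2}$, so $\hat\lambda-\lambda=o_p(k^{-1/2})$. Theorem 4.1 gives $W=O_p(k)$, whence $\hat W-W=o_p(k^{1/2})$. The distribution functions of $\chi^2_k/k^{1/2}$, $k\ge1$, are uniformly equicontinuous, so Theorem 4.1(b) completes the proof. □

## 5. The one-way layout

We finish by showing that the growth conditions cannot be relaxed without further assumptions. Consider $p$ cells with $N$ observations each and a separate location parameter for each cell. The design is balanced, with $h=1/N=p/n$. When it is written with an intercept, the hypothesis that the slopes vanish is that of equal locations. The minimiser of $L$ is unique in both examples below, so the rule for breaking ties plays no part.

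**THEOREM 5.1.** *There is an absolute constant $c>0$ for which the following hold in the one-way layout.*

(a) *Let $q=1/3$, let $F$ be uniform on $[-1/3,2/3]$ and let $N\equiv1\pmod3$. Then* (C.1) *and* (C.2) *hold, and for every $1\le k\le p$ there is an $A$ of rank $k$ with*

$$d_K(W,\chi^2_k)\ge c\min\{1,(hp)^2/k\}.$$

*For $k=p-1$, we may take $W$ to be the quadratic form in the slopes.*

(b) *Let $q=1/2$, let $f(x)=(1+4|x|)^{-1/2}$ for $|x|\le3/4$ and let $N\ge7$ be odd. Then* (C.1) *holds, and for every $A$ of rank $k$,*

$$d_K(W,\chi^2_k)\ge c\min\{1,hk\}.$$

**PROOF.** Let $\beta=EW-k$. Integrate the difference of the distribution functions of $W-k$ and $\chi^2_k-k$, using Chebyshev's inequality outside $[-y,y]$. This gives

$$|\beta|\le2y\,d_K(W,\chi^2_k)+(\beta^2+\operatorname{var}W+2k)/y.$$

Minimising over $y>0$, we obtain

$$d_K(W,\chi^2_k)\ge\frac{\beta^2}{8(\beta^2+\operatorname{var}W+2k)}.\tag{5.1}$$

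In both examples $\lambda=1$ and $W=|QZ|^2$, where the variables $Z_i=(N/d)^{1/2}(\hat\theta_i-\theta_i)$ are independent and identically distributed. Every orthogonal projection $Q$ of rank $k$ arises from some $A$. Each $\hat\theta_i$ is a Lipschitz function of a uniform order statistic, and the moments of the beta distribution give $EZ_i^4\le C$. Splitting $W$ into parts which are constant, linear and quadratic in $Z-EZ$, we find that

$$\operatorname{var}W\le C(\|Q\|_F^2+|EZ|^2)=C\{k+p(EZ_1)^2\}.\tag{5.2}$$

In (a), the cell quantile is the order statistic of rank $(N+2)/3$, so

$$(EZ_1)^2=\frac{N}{2(N+1)^2},\qquad \operatorname{var}Z_1=1-\frac{3N+2}{2(N+1)^2}.$$

With $\mathbf 1=(1,\dots,1)'$, it follows that

$$\beta=\frac{N|Q\mathbf 1|^2-(3N+2)k}{2(N+1)^2}.$$

If $k\le p/10$, choose $Q$ with $Q\mathbf 1=\mathbf 1$; the numerator is then at least $Np/2$. If $p/10<k<p$, choose $Q$ with $Q\mathbf 1=0$, which for $k=p-1$ gives the quadratic form in the slopes; the numerator is then at most $-3Np/10$. If $k=p$, it is at most $-2Np$. In every case $|\beta|\ge3hp/80$. By (5.2), $\operatorname{var}W\le C(k+hp)\le C\{k+(hp)^2\}$, and (5.1) proves (a).

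In (b), the errors are distributed as $U+U|U|$ with $U$ uniform on $[-1/2,1/2]$. Let $V$ be the median of $N$ independent copies of $U$. Then $Z_1$ is distributed as $2N^{1/2}(V+V|V|)$, so $EZ_1=0$. Since $EV^2=1/\{4(N+2)\}$ and $E|V|^3\ge(EV^2)^{3/2}$,

$$EZ_1^2-1\ge\frac{N}{(N+2)^{3/2}}-\frac2{N+2}\ge\frac1{9(N+2)^{1/2}}$$

for $N\ge7$. Thus $\beta\ge ckh^{1/2}$, while $\operatorname{var}W\le Ck$ by (5.2). Now (5.1) proves (b). □

For the quadratic form in the slopes, the chi-squared approximation therefore holds in the first example if and only if $p^{3/2}/n\to0$, and in the second if and only if $p^2/n\to0$.

## REFERENCES

AUDIBERT, J.-Y. and CATONI, O. (2011). Robust linear least squares regression. *Ann. Statist.* **39** 2766–2794.

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D. and FERNÁNDEZ-VAL, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* **213** 4–29.

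EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

GAUNT, R. E., PICKETT, A. M. and REINERT, G. (2017). Chi-square approximation by Stein's method with application to Pearson's statistic. *Ann. Appl. Probab.* **27** 720–756.

HE, X., PAN, X., TAN, K. M. and ZHOU, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* **232** 367–388.

HE, X. and SHAO, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73** 120–135.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

JACOBSON, T., HAM, D. and SHERWOOD, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. Preprint, arXiv:2610.14347.

KIEFER, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

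KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

LEI, L., BICKEL, P. J. and EL KAROUI, N. (2018). Asymptotics for high dimensional regression $M$-estimates: Fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

PAN, X. and ZHOU, W.-X. (2021). Multiplier bootstrap for quantile regression: Non-asymptotic theory under random design. *Inf. Inference* **10** 813–861.

PORTNOY, S. (1985). Asymptotic behavior of $M$-estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

PORTNOY, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40** 1714–1736.

POWELL, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics* (W. A. Barnett, J. Powell and G. Tauchen, eds.) 357–384. Cambridge Univ. Press.

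RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WELSH, A. H. (1989). On $M$-processes and $M$-estimation. *Ann. Statist.* **17** 337–361.
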